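# Posterior Sampling Reinforcement Learning with Gaussian Processes Needs No Stability: Scale-Free Regret Bounds for Unbounded Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process posterior sampling reinforcement learning (GP-PSRL) with unbounded kernels, such as the linear and polynomial kernels. These priors produce unstable systems, and existing regret bounds either do not apply or depend on an information gain that can be exponential in the horizon $H$. We prove that the unmodified algorithm needs no stability. For every Gaussian prior of rank $D$, with states in $\mathbb R^{d_s}$ and rewards in $[0,1]$, its Bayesian regret after $T$ steps is at most
$$C\sqrt{D(D+d_s)HT}+CH^2D^2(D+d_s)\log^3(2T).$$
The constant $C$ is numerical: it does not depend on the features, the prior mean, the action set or the noise level. The power of $H$ is optimal in both terms, and optimistic algorithms can have linear regret in this generality. The result is a special case of a per-episode bound for general Gaussian process priors, in which the infinite-rank part of the kernel matters only on a region where the optimal policy earns its reward. An exponential lower bound shows that the dependence on this region cannot be removed. The main tool is an elliptical potential lemma for posterior sampling that involves no norms.

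## 1. Introduction

Posterior sampling handles the trade-off between exploration and exploitation by acting optimally for a model drawn from the current belief (Thompson, 1933; Strens, 2000). In continuous control, that belief is often a Gaussian process (GP) over the dynamics.

Flynn et al. (2026) proved a regret bound for the resulting algorithm, GP-PSRL, on an unbounded state space. They show that a zero-mean prior with a uniformly bounded kernel confines every policy to a small ball. They leave unbounded kernels open, and expect that a comparable confinement result would require the algorithm to play only stabilizing policies. Yet a prior that confines every policy cannot describe a system that needs to be stabilized. There are three obstacles to going further.

**Problem one: exploding information gain.** The usual analysis charges errors to a log-determinant, which grows with the logarithm of the largest feature. Under a quadratic kernel, states can grow doubly exponentially. The expected information gain of a single episode is then $\Omega(2^H)$ (Section 3.3).

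**Problem two: unstable sampled policies.** Even if the optimal policy stabilizes the true system, a policy designed for a posterior sample may not. A bound in terms of all visited states pays for these excursions.

**Problem three: the failure of optimism.** Posterior sampling is commonly analyzed by comparison with an optimistic algorithm. With unbounded features, optimism can have linear regret when only one scalar is unknown (Proposition 5.2).

| Result | Algorithm | Regret bound | Kernel |
|---|---|---|---|
| Kakade et al. (2020) | Optimistic | $\widetilde O(H\gamma\sqrt T)$, worst-case | May be unbounded, but then $\gamma$ can be $\Omega(2^H)$ |
| Flynn et al. (2026) | PSRL | $\widetilde O(H\sqrt{\gamma T})$, Bayesian | Uniformly bounded |
| Corollary 4.9 | PSRL | $O(\sqrt{HT}+H^2\log^3T)$, Bayesian | Any kernel of finite rank |
| Corollary 4.10 | PSRL | $\widetilde O(\mathrm{poly}(H)\,T^{\frac{\nu+d}{2\nu+d}})$, Bayesian | Linear plus Matérn, with rewards of bounded support |

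*Table 1. Dependence on $H$ and $T$ in fixed dimension. In the first two rows, $\gamma$ is the version of the information gain used in that work.*

**Contributions.** We bound the regret of every episode of GP-PSRL without assuming boundedness or stability (Theorem 4.7). A finite-rank component of the kernel enters only through its rank. The rest enters only through its behavior on a region that the optimal policy needs. For finite-rank kernels, this gives what is, to our knowledge, the first regret bound for this setting that is free of all norms. In particular, it is polynomial in $H$ for polynomial kernels.

The proof rests on the fact that posterior sampling behaves like i.i.d. sampling: it cannot keep producing features much larger than those already seen. We prove this with a bounded potential that replaces the log-determinant (Lemma 4.1). Lower bounds show that the finite-rank result is tight in $H$ and $T$ up to logarithms, and that it extends neither to optimism nor to infinite rank.

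**Outline.** Section 2 reviews related work and Section 3 sets up the problem. Section 4 develops the upper bounds and Section 5 states the lower bounds. Appendix A discusses limitations, and the remaining appendices contain the proofs.

**Notation.** The letters $C$ and $c_0$ denote positive numerical constants that may change between lines. We write $\preceq$ for the positive semidefinite (PSD) order, $vv^*$ for the operator $w\mapsto\langle v,w\rangle v$, and $\mathbb I\{\cdot\}$ for indicators.

## 2. Related Work

Osband et al. (2013) and Osband and Van Roy (2014) bounded the regret of PSRL through confidence sets. Chowdhury and Gopalan (2019), Fan and Ming (2021) and Flynn et al. (2026) treated Gaussian priors on the dynamics with bounded kernels or features. Goo and Hong (2026) proved that PSRL is minimax optimal in tabular MDPs and in linear mixture MDPs with bounded features.

The closest result for unbounded features is due to Kakade et al. (2020). Their optimistic algorithm has worst-case regret controlled by an expected information gain, maximized over algorithms. In finite dimension this quantity is logarithmic in the feature norm, the parameter norm and the inverse noise level. For linear-Gaussian bandits, Zhu et al. (2026) separate the scale of the prior from the long-run regret of Thompson sampling. Their rewards are unbounded, and their bound retains the scale in an additive term and inside a logarithm.

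For i.i.d. covariates, leave-one-out arguments control leverage scores without any norm bound (Forster and Warmuth, 2002). For arbitrary adaptive covariates, even scale-invariant self-normalized bounds fail in dimension above one (Chen et al., 2026). The covariates in our analysis lie between these cases: they are conditionally identically distributed (Berti et al., 2004), but need not be exchangeable.

Several supporting ideas are borrowed. Stopping a trajectory at its first poorly known step goes back to Kearns and Singh (2002). Kakade et al. (2020) compare Gaussian dynamics through likelihood ratios and stopping times. The trace inequality in Appendix D.2 is of the kind used by Russo and Van Roy (2016). Our use of chaining in Lemma 4.8 follows Flynn et al. (2026).

## 3. Preliminaries

### 3.1 Regret Minimization in MDPs

The state space is $\mathcal S=\mathbb R^{d_s}$ and the action space is a Borel set $\mathcal A\subseteq\mathbb R^{d_a}$, possibly unbounded. Put $\mathcal X=\mathcal S\times\mathcal A$ and $d=d_s+d_a$. An episode starts from $s_1\sim\rho$, where $\rho$ is arbitrary. At step $h\le H$, the agent picks $a_h$ from a known set $\mathcal A_h\subseteq\mathcal A$ and receives $r_h(s_h,a_h)$, where $r_h:\mathcal X\to[0,1]$ is known and measurable. For $h<H$,
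$$s_{h+1}=f^\star(s_h,a_h)+\varepsilon_{h+1},\qquad \varepsilon_{h+1}\sim\mathcal N(0,\sigma^2I),$$
with independent noise and known $\sigma>0$.

A trajectory is an element $z=(z_1,\dots,z_H)$ of $\mathcal X^H$. We write $x_n$ for the trajectory of episode $n$, and $\mathcal F_n$ for the $\sigma$-algebra generated by $x_1,\dots,x_n$. Let $J(f,\pi)$ be the expected total reward of a policy $\pi$ under dynamics $f$. If $\pi_n$ is played in episode $n$, the Bayesian regret of that episode and of $T=NH$ steps are
$$\Delta_n=\mathbb E\big[\sup_\pi J(f^\star,\pi)-J(f^\star,\pi_n)\big],\qquad \mathcal R_T=\sum_{n=1}^N\Delta_n .$$

### 3.2 Modeling Assumptions

**Assumption 3.1.** The dynamics are $f^\star=\mu+\Theta\phi+g$. The maps $\mu:\mathcal X\to\mathbb R^{d_s}$ and $\phi:\mathcal X\to\mathbb R^D$ are known and measurable. The matrix $\Theta$ has i.i.d. standard Gaussian entries. The coordinates of $g$ are centered GPs with kernel $k$ and continuous sample paths, independent of each other and of $\Theta$.

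The prior kernel is thus $c(x,x')=\phi(x)^\top\phi(x')+k(x,x')$. We allow $D=0$, and we say that the prior has *rank $D$* if $k=0$.

**Assumption 3.2.** There is a measurable map $f\mapsto\pi_f$ such that $\pi_f$ maximizes $J(f,\cdot)$ for prior-almost every $f$.

Let $\mathcal H_k$ be the reproducing kernel Hilbert space (RKHS) of $k$, and define
$$\varphi(x)=\sigma^{-1}\big(\phi(x),k(x,\cdot)\big)\in\mathbb R^D\oplus\mathcal H_k .$$
Superscripts $0$ and $1$ denote the two components of a vector in this space, or the two diagonal blocks of an operator on it. After observing transitions from a finite list $Z$ of points, the coordinates of $f^\star$ are independent GPs with a common kernel $c_Z$, and
$$c_Z(x,x)=\sigma^2\Big\langle\varphi(x),\Big(I+\sum_{x'\in Z}\varphi(x')\varphi(x')^*\Big)^{-1}\varphi(x)\Big\rangle. \tag{1}$$

### 3.3 Information Gain

The information gain of the full kernel can be too large to be useful. Take $s_{h+1}=\theta s_h^2+\varepsilon_{h+1}$, with $\theta$, $s_1$ and the noise standard Gaussian. With constant probability, $\theta\ge1$, $s_1\ge4$ and $\varepsilon_{h+1}\ge-h$ for all $h$. Induction then gives $s_h\ge2\cdot2^{2^{h-1}}$, so one episode has information gain at least $\frac12\log(1+s_{H-1}^4)=\Omega(2^H)$.

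We therefore measure only $k$, and only on a Borel set $B\subseteq\mathcal X$ chosen for the analysis. The *optimal trajectory* $y$ is obtained by running $\pi_{f^\star}$ in $f^\star$ with fresh randomness. The agent never sees it. Define the exit time of a trajectory, and the reward that the optimal policy earns after exiting, by
$$e(z)=\min\big(\{h:z_h\notin B\}\cup\{H\}\big),\qquad \delta(B)=\mathbb E\sum_{h>e(y)}r_h(y_h).$$

Let $\Gamma_m(B)$ be the maximum information gain of $k$ on $B$, that is, the supremum of $\frac12\log\det(I+\sigma^{-2}[k(u_i,u_j)]_{i,j})$ over $u_1,\dots,u_m\in B$. We use the smaller quantity
$$\gamma_n(B)=\min\Big\{\Gamma_{nH}(B),\ \tfrac12\log\det(I+n\Sigma_B)\Big\},\qquad \Sigma_B=\mathbb E\sum_{h<H}\mathbb I\{y_h\in B\}\,\varphi^1(y_h)\varphi^1(y_h)^* .$$
The second entry of the minimum depends only on optimal trajectories. It is infinite if $\Sigma_B$ has infinite trace.

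Finally, let $\xi_Z$ have $d_s$ independent centered GP coordinates with kernel $c_Z$. The *width* of a uniform confidence band on $B$ is
$$\beta_n(B)=\max\Big\{1,\ \sup_Z\,\mathbb E\sup_{x\in B}\frac{\|\xi_Z(x)\|^2}{c_Z(x,x)+\sigma^2/(nH)}\Big\}.$$
The ratio is continuous in $(x,\phi(x))$, so the inner supremum can be taken over a countable set. Both $\beta_n$ and $\gamma_n$ are nondecreasing in $n$.

### 3.4 Posterior Sampling Reinforcement Learning

In episode $n$, GP-PSRL draws $f^{(n)}$ from the posterior given $\mathcal F_{n-1}$, plays $\pi_n=\pi_{f^{(n)}}$, and updates the posterior with all observed transitions.

For the analysis, let the *imagined trajectory* $\tilde y_n$ be obtained by running $\pi_n$ in $f^{(n)}$ with fresh randomness. The basic property of posterior sampling is that
$$y\text{ and }\tilde y_n\text{ are i.i.d. conditionally on }\mathcal F_{n-1}. \tag{2}$$

## 4. Regret Analysis

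We track the posterior variance along the single trajectory $y$, where it can only decrease. By (2), each episode imagines an independent copy of $y$. The real trajectory resembles the imagined one up to and including the first step at which the model is unreliable, and we ignore what happens afterward. It remains to show that learning about one unreliable step of an independent copy makes progress on $y$, however large the features are.

### 4.1 A Scale-Free Potential

**Lemma 4.1.** Let $D\ge1$ and $\alpha\in(0,1]$. For $D\times D$ matrices $X\succeq0$ and $V\succ0$, put
$$p_V(X)=\frac{\operatorname{tr}(V^{-1}X)}{\alpha+\operatorname{tr}(V^{-1}X)} .$$
There are measurable functions $\Psi(X,V)$ and $K_V(X,Y)\in[0,1]$ such that:

1. $0\le\Psi(X,V)\le D\,p_V(X)$.
2. $\Psi(X,V)-\Psi(X,V+Y)\ge K_V(X,Y)$ for all $Y\succeq0$.
3. For every finite measure $\mathsf m$ on PSD matrices,
$$\iint K_V(X,Y)\,d\mathsf m(X)\,d\mathsf m(Y)\ge\frac{\alpha}{24D}\Big(\int p_V\,d\mathsf m\Big)^2 .$$

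Roughly, $\Psi$ counts the eigenvalues of $V$ below the ridge $\lambda$ at which $\operatorname{tr}((V+\lambda I)^{-1}X)$ falls to $\alpha$. Because it is a count, it has no scale. The following consequence shows the mechanism without the dynamics.

**Corollary 4.2.** Let $\xi$ be a random vector in $\mathbb R^D$, and let $(\xi_t)$ be adapted to a filtration $(\mathcal G_t)$. Suppose that $\xi_t$ and $\xi$ are i.i.d. conditionally on $\mathcal G_{t-1}$ for every $t$. Then $V_t=I+\sum_{i\le t}\xi_i\xi_i^\top$ satisfies
$$\mathbb E\min\{1,\ \xi_{t+1}^\top V_t^{-1}\xi_{t+1}\}\le384D^2/t .$$

No moment assumption is made. No pathwise version is possible, as the sequence $\xi_t=2^t$ shows. Both results are proved in Appendix B.

### 4.2 Stopped Trajectories

Fix $B$ and $n\ge2$ such that $\beta=\beta_n(B)$ and $\gamma=\gamma_n(B)$ are finite. Set
$$\iota=2\log n,\qquad \eta=\frac1{128\,\iota(\beta+\iota)} .$$
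In Lemmas 4.3–4.6 we assume $n\ge1/\eta$. For a trajectory $z$, let
$$S_h(z)=\sum_{j\le h,\ j<e(z)}\varphi(z_j)\varphi(z_j)^*,\qquad S_0(z)=0 .$$
Starting from $V_0=I$, define recursively
$$L_t(S)=\operatorname{tr}(V_t^{-1}S),\qquad L_t^0(S)=\operatorname{tr}\big((V_t^0)^{-1}S^0\big),$$
$$\tau_t(z)=\min\big(\{h:L_t(S_h(z))>\eta\}\cup\{e(z)\}\big),$$
$$X_t(z)=S_{\tau_t(z)}(z),\qquad X_t^-(z)=S_{\tau_t(z)-1}(z),\qquad V_{t+1}=V_t+X_t(x_{t+1}).$$

The stopping time $\tau_t$ is nondecreasing in $t$, and $L_t(X_t^-(z))\le\eta$. We call $z$ *uncovered at time $t$* if $L_t(S_H(z))>\eta$, or equivalently if $L_t(X_t(z))>\eta$. A covered trajectory has $\tau_t(z)=e(z)$ and stays covered at later times.

Up to the stopping time, imagined and real trajectories can be exchanged.

**Lemma 4.3.** Let $1\le t\le n$. Let $u(y,z)\in[0,1]$ be a measurable function that may depend on $\mathcal F_{t-1}$, and that depends on $z$ only through $z_1,\dots,z_{\tau_{t-1}(z)}$. Then
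$$\mathbb E\,u(y,\tilde y_t)\le3\,\mathbb E\,u(y,x_t)+2n^{-2}.$$
The same holds with $\tilde y_t$ and $x_t$ interchanged.

The joint statement matters because $y$ and $x_t$ both depend on $f^\star$, so they are not conditionally independent.

### 4.3 Bounding the Information Gain

To remove the finite-rank part from the log-determinant, define
$$\Lambda(V)=\log\det V-\log\det V^0,\qquad i_t=\min\{1,\Lambda(V_t)-\Lambda(V_{t-1})\}.$$

**Lemma 4.4.** We have $L_t^0(S)\le L_t(S)$ for $S\succeq0$, $i_t\ge0$, and $\sum_{t\le n}\mathbb E\,i_t\le12\gamma+4$. If $S$ is a sum of some of the rank-one terms of $X_{t-1}(x_t)$, then
$$i_t\ge\min\big\{1,\ \log(1+L_{t-1}(S))-L_{t-1}^0(S)\big\}. \tag{3}$$

Lemmas 4.3 and 4.4 are proved in Appendix C.

### 4.4 Bounding the Variance Along the Optimal Trajectory

We first show that $y$ is soon covered, and then that the variance along its covered part is small. The proofs are in Appendix D.

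**Lemma 4.5.** For $1\le t\le n$,
$$w_t:=\mathbb P(y\text{ is uncovered at time }t)\le\frac{C(HD^2+\gamma+1)}{\eta\,t}.$$

**Lemma 4.6.** For $m=\lfloor(n-1)/3\rfloor$,
$$\mathbb E\,L_{n-1}(X_m^-(y))\le\frac{C(D+\gamma+1)}n .$$

### 4.5 Main Result

**Theorem 4.7.** Under Assumptions 3.1 and 3.2, for every Borel set $B\subseteq\mathcal X$ and every $n\ge1$, GP-PSRL satisfies
$$\Delta_n\le\delta(B)+CH\sqrt{\frac{\beta_n(D+\gamma_n+1)}n}+CH\,\frac{\beta_n(HD^2+\gamma_n+1)\log^2(2n)}n,$$
where $\beta_n=\beta_n(B)$ and $\gamma_n=\gamma_n(B)$. Consequently,
$$\mathcal R_T\le N\delta(B)+C\sqrt{\beta_N(D+\gamma_N+1)HT}+CH\beta_N(HD^2+\gamma_N+1)\log^3(2N).$$

The proof is in Appendix E. The algorithm does not know $B$. If the optimal trajectory stays in $B$ with probability at least $1-1/T$, then $N\delta(B)\le1$, however unstable the sampled policies are.

The width is small under weak conditions, none of which involves $\phi$ or $\mu$.

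**Lemma 4.8.** If $k=0$, then $\beta_n(\mathcal X)\le3(D+d_s)$. In general, suppose that $B$ lies in a ball of radius $R$ and that, for some $L_k>0$ and $\omega\in(0,2]$,
$$k(x,x)-2k(x,x')+k(x',x')\le L_k\|x-x'\|^\omega \tag{4}$$
on $B$. Then $\beta_n(B)\le C\big(D+\frac d\omega\log(2+nHL_kR^\omega/\sigma^2)\big)$.

### 4.6 Specialization to Finite-Rank Kernels

If $k=0$, we can take $B=\mathcal X$, so that $\delta(B)=\gamma_n(B)=0$.

**Corollary 4.9.** For every prior of rank $D\ge1$,
$$\mathcal R_T\le C\sqrt{D(D+d_s)HT}+CH^2D^2(D+d_s)\log^3(2N).$$

This covers the linear kernel ($D=d$), polynomial kernels of degree $p$ ($D=\binom{d+p}p$), and arbitrary random or neural features. The bound is uniform as $\sigma\to0$ and as the prior variance tends to infinity.

### 4.7 Specialization to Linear Plus Matérn Kernels

If the task is to reach or remain in a bounded region, $\delta(B)$ can be controlled with no assumption of stabilizability. In the next result, $O$ and $\widetilde O$ treat everything except $H$ and $T$ as fixed.

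**Corollary 4.10.** Suppose that $\mu$ and $\phi$ are affine, $\mathcal A$ is bounded, $\rho$ is Gaussian, and $k$ is bounded and satisfies (4) on $\mathcal X$. Suppose that all rewards vanish for $\|s\|>R_0$. Then there is a set $B=\{\|s\|\le R\}\times\mathcal A$ with $R=\widetilde O(H^{d_s})$ such that
$$\mathcal R_T=\widetilde O\big(\sqrt{(\gamma_N(B)+1)HT}+H\gamma_N(B)+H^2\big).$$
For a Matérn kernel $k$ with $\nu>1/2$, this is $\widetilde O\big(H^{d_s^2+1}T^{\frac{\nu+d}{2\nu+d}}\big)$.

If $\mu=0$ and $D=0$, the condition on the rewards and the term $H^2$ can be dropped, and $R=O(\sqrt{\log 2T})$.

The last case is the setting of Flynn et al. (2026). Lemma 4.8 and Corollary 4.10 are proved in Appendix F.

## 5. Lower Bounds

All instances below satisfy Assumptions 3.1 and 3.2 with $d_s=\sigma=1$. The proofs are in Appendix G.

**Proposition 5.1.** (a) If $H\ge2$ and $N\ge16D^2$, there is an instance of rank $D$ on which every algorithm has $\mathcal R_T\ge c_0D\sqrt{HT}$.

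(b) If $H\ge3$, there is an instance of rank one on which every algorithm has $\mathcal R_T\ge c_0\min\{H^2,T\}$.

Thus, for fixed rank and dimension, the worst Bayesian regret over all instances is of order $\sqrt{HT}+\min\{H^2,T\}$, up to logarithms in the second term. GP-PSRL attains it.

For a rank-one prior with parameter $\theta$, call an algorithm *optimistic* if, in each episode, it maximizes the value jointly over policies and over a set of parameters with nonempty interior. This includes confidence intervals of any positive width.

**Proposition 5.2.** There is a fixed linear system of rank one, with $H=2$, on which every optimistic algorithm has $\mathcal R_T\ge0.3N$ for all $N$. On the same system, GP-PSRL has $\mathcal R_T\le C\sqrt N$.

Finally, the region $B$ in Theorem 4.7 and the reward condition in Corollary 4.10 cannot simply be removed.

**Proposition 5.3.** Let $g_0$ be a continuous centered stationary GP on $\mathbb R$ whose covariance function $k_0$ is integrable, with $k_0(0)=1$. Let $f^\star(s,a)=\theta s+a\,g_0(s)$, where $a\in\{0,1\}$ and $\theta,s_1$ are standard Gaussian. For each $H\ge3$, there are rewards such that every algorithm has $\Delta_n\ge c_0$ whenever $nH\le c_02^H/\|k_0\|_{L^1}$.

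## 6. Conclusion

GP-PSRL learns efficiently without confining the state. The finite-rank part of a prior costs only a polynomial in its rank, and the rest matters only where the optimal policy needs to go. The guarantee comes from the distributional identity behind posterior sampling, and optimism does not share it.

## References

- Berti, P., Pratelli, L., and Rigo, P. Limit theorems for a class of identically distributed random variables. *Annals of Probability*, 2004.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Chen, F., Qian, J., Rakhlin, A., and Zhivotovskiy, N. Self-normalized martingales and uniform regret bounds for linear regression. Preprint, 2026.
- Chowdhury, S. R. and Gopalan, A. Online learning in kernelized Markov decision processes. *AISTATS*, 2019.
- Fan, Y. and Ming, Y. Model-based reinforcement learning for continuous control with posterior sampling. *ICML*, 2021.
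- Flynn, H., Watson, J., Posner, I., and Peters, J. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. *ICML*, 2026. arXiv:2603.08287.
- Forster, J. and Warmuth, M. K. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 2002.
- Goo, T. and Hong, K. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- Iwazaki, S. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
- Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- Osband, I., Russo, D., and Van Roy, B. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.
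- Osband, I. and Van Roy, B. Model-based reinforcement learning and the eluder dimension. *NeurIPS*, 2014.
- Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- Strens, M. A Bayesian framework for reinforcement learning. *ICML*, 2000.
- Thompson, W. R. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
- Vakili, S., Khezeli, K., and Picheny, V. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- Zhu, Y., Duchi, J. C., and Van Roy, B. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

## A. Discussion

**Scope.** The results concern Bayesian regret with a correct prior, Gaussian noise, exact planning, resets and bounded rewards. They do not say that the visited states are small. With unbounded costs, one unstable episode could dominate the regret.

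**Dependence on the rank.** For i.i.d. vectors, Corollary 4.2 holds with $D$ in place of $D^2$. We do not know whether this is true in general, and we do not claim that the second term of Corollary 4.9 is optimal in $D$.

**Standard tools.** We use the following facts about the almost surely finite supremum $\chi$ of a separable centered Gaussian process with variances at most one (Boucheron et al., 2013):

- The Borell–TIS inequality: $\mathbb P(\chi>\mathbb E\chi+u)\le e^{-u^2/2}$. Also, $\operatorname{Var}\chi\le1$.
- Dudley's bound: $\mathbb E\chi\le C\int_0^\infty\sqrt{\log\mathsf N(u)}\,du$, where $\mathsf N$ is the covering number in the $L^2$ distance.

We also use Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks.

## B. The Scale-Free Potential

For $A\succeq0$, we have $I-(I+A)^{-1}\succeq A/(1+\operatorname{tr}A)$. Taking $A=W^{-1/2}YW^{-1/2}$ gives, for $W\succ0$ and $Y\succeq0$,
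$$W^{-1}-(W+Y)^{-1}\succeq\frac{W^{-1}YW^{-1}}{1+\operatorname{tr}(W^{-1}Y)} . \tag{5}$$

### B.1 Proof of Lemma 4.1

For $\lambda\ge0$, define
$$\ell_X(\lambda)=\operatorname{tr}\big((V+\lambda I)^{-1}X\big),\qquad F_{X,V}(\lambda)=\frac\alpha{\alpha+\ell_X(\lambda)},$$
$$\kappa_V(\lambda)=\lambda\operatorname{tr}(V+\lambda I)^{-1},\qquad j_Y(\lambda)=\frac{\lambda\operatorname{tr}\big((V+\lambda I)^{-2}Y\big)}{1+\ell_Y(\lambda)}\in[0,1].$$
The function $F_{X,V}$ is the distribution function of a probability measure on $[0,\infty)$. This measure has no atoms in $(0,\infty)$ and gives that interval mass $p_V(X)$. Set
$$\Psi(X,V)=\int\kappa_V\,dF_{X,V},\qquad K_V(X,Y)=\int j_Y\,dF_{X,V}.$$

*Part 1.* This holds because $\kappa_V(0)=0$ and $0\le\kappa_V\le D$.

*Part 2.* We have $F_{X,V+Y}\ge F_{X,V}$ pointwise, and $\kappa_{V+Y}$ is nondecreasing. Stochastic domination gives $\Psi(X,V+Y)\le\int\kappa_{V+Y}\,dF_{X,V}$. By (5) with $W=V+\lambda I$, we also have $\kappa_V-\kappa_{V+Y}\ge j_Y$. The claim follows.

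*Part 3.* The eigenvalues $\lambda_1,\dots,\lambda_D$ of $V$ cut $(0,\infty)$ into at most $D+1$ open intervals. Let $\lambda\le\lambda'$ lie in one such interval $\mathcal I$. Each $\lambda_i$ is at most $\lambda$ or at least $\lambda'$, and
$$\frac1{\lambda_i+\lambda}-\frac1{\lambda_i+\lambda'}\le
\begin{cases}\dfrac1{\lambda_i+\lambda}\le\dfrac{2\lambda}{(\lambda_i+\lambda)^2},&\lambda_i\le\lambda,\\[3mm]
\dfrac{\lambda'}{\lambda_i(\lambda_i+\lambda')}\le\dfrac{2\lambda'}{(\lambda_i+\lambda')^2},&\lambda_i\ge\lambda'.\end{cases}$$
Multiply by the diagonal entries of $Y$ in an eigenbasis of $V$ and sum over $i$. Since $\alpha\le1$ and $\ell_Y(\lambda)\ge\ell_Y(\lambda')$, we get
$$F_{Y,V}(\lambda')-F_{Y,V}(\lambda)\le\frac{\ell_Y(\lambda)-\ell_Y(\lambda')}{\alpha(1+\ell_Y(\lambda))}\le\frac2\alpha\big(j_Y(\lambda)+j_Y(\lambda')\big).$$
Let $\bar F=\int F_{Y,V}\,d\mathsf m(Y)$ and $\bar j=\int j_Y\,d\mathsf m(Y)$. For all $\lambda,\lambda'\in\mathcal I$,
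$$|\bar F(\lambda')-\bar F(\lambda)|\le\frac2\alpha\big(\bar j(\lambda)+\bar j(\lambda')\big).$$

Let $q_{\mathcal I}$ be the mass of $\mathcal I$ under $d\bar F$, and integrate this inequality over $\mathcal I^2$ against $d\bar F\otimes d\bar F$. Because $\bar F$ is continuous on $\mathcal I$, the left side becomes $q_{\mathcal I}^3/3$. The right side becomes $(4q_{\mathcal I}/\alpha)\int_{\mathcal I}\bar j\,d\bar F$. Hence $\int_{\mathcal I}\bar j\,d\bar F\ge\alpha q_{\mathcal I}^2/12$.

The masses $q_{\mathcal I}$ sum to $\int p_V\,d\mathsf m$. By Fubini's theorem and Cauchy–Schwarz,
$$\iint K_V\,d\mathsf m\,d\mathsf m=\int\bar j\,d\bar F\ge\frac{\alpha}{12(D+1)}\Big(\int p_V\,d\mathsf m\Big)^2 .$$
Since $D+1\le2D$, this proves the lemma. ∎

### B.2 Proof of Corollary 4.2

**Lemma B.1.** Let $u_1\ge\dots\ge u_n$ lie in $[0,1]$, and let $M\ge1$. If $u_{2m}\le u_m/4+M/m$ whenever $2m\le n$, then $u_t\le8M/t$ for all $t\le n$.

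*Proof.* The hypothesis reads $2m\,u_{2m}\le\frac12mu_m+2M$. By induction, $mu_m\le4M$ when $m$ is a power of two. Monotonicity covers the other indices. ∎

Take $\alpha=1$ and $u_t=\mathbb E\,p_{V_t}(\xi\xi^\top)$, which is nonincreasing. Apply parts 2 and 3 of Lemma 4.1 conditionally on $\mathcal G_{t-1}$, followed by Jensen's inequality:
$$\mathbb E\big[\Psi(\xi\xi^\top,V_{t-1})-\Psi(\xi\xi^\top,V_t)\big]\ge u_{t-1}^2/(24D).$$
Summing over $m<t\le2m$ and using part 1 gives $u_{2m}^2\le24D^2u_m/m$. Since $\sqrt{ab}\le a/4+b$, Lemma B.1 applies with $M=24D^2$. The expectation in the corollary is at most $2u_t$, because $\xi_{t+1}$ and $\xi$ have the same law given $\mathcal G_t$. ∎

## C. Stopped Trajectories

Let $Z_t$ list the inputs of all transitions observed in the first $t$ episodes. Define
$$\chi_t=\sup_{x\in B}\frac{\|f^{(t)}(x)-f^\star(x)\|}{\sqrt{2\big(c_{Z_{t-1}}(x,x)+\sigma^2/(nH)\big)}} .$$
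Given $\mathcal F_{t-1}$, the process $(f^{(t)}-f^\star)/\sqrt2$ has the law of $\xi_{Z_{t-1}}$. Writing the norm as a supremum over unit vectors and applying Borell–TIS gives
$$\mathbb E\chi_t^2\le\beta,\qquad\mathbb P(\chi_t^2>2\beta+4\iota)\le e^{-\iota}=n^{-2}. \tag{6}$$
The operator $V_{t-1}$ is built from a sublist of $Z_{t-1}$. So (1) implies, for every trajectory $z$ and every $m\le t-1$,
$$\frac1{\sigma^2}\sum_{h<\tau_m(z)}\|f^{(t)}(z_h)-f^\star(z_h)\|^2\le2\chi_t^2\Big(L_{t-1}(X_m^-(z))+\frac1n\Big). \tag{7}$$

### C.1 Proof of Lemma 4.3

Condition on $\mathcal F_{t-1}$, $f^\star$, $f^{(t)}$ and $y$. Let $P$ and $Q$ be the laws of $\tilde y_t$ and $x_t$ stopped at $\tau_{t-1}$. They share the initial distribution and the policy, and differ only in the means of their Gaussian transitions.

Let $q$ be the left side of (7) with $m=t-1$. Under $P$, we have $\log(dP/dQ)=\zeta+q/2$, where $\zeta$ is a stopped sum of conditionally centered Gaussian increments whose variances add up to $q$. In particular, $\mathbb E_P\exp(\lambda\zeta-\lambda^2q/2)=1$ for every $\lambda$.

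Suppose that $\chi_t^2\le2\beta+4\iota$. Since $1/n\le\eta$, (7) gives $q\le4\eta\chi_t^2\le1/(8\iota)$ for every trajectory. Markov's inequality with $\lambda=4\iota$ gives $P(\zeta>1/2)\le e^{-\iota}=n^{-2}$. Outside this event, $dP/dQ\le3$. Hence $\mathbb E_Pu\le3\mathbb E_Qu+n^{-2}$.

Taking expectations and using (6) proves the first claim. The argument is symmetric in $P$ and $Q$. ∎

### C.2 Proof of Lemma 4.4

We have $\langle v,V^{-1}v\rangle=\sup_w\{2\langle v,w\rangle-\langle w,Vw\rangle\}$. Restricting $w$ to $\mathbb R^D$ shows that $\langle v^0,(V^0)^{-1}v^0\rangle\le\langle v,V^{-1}v\rangle$. Hence $L_t^0\le L_t$. By the matrix determinant lemma, adding $vv^*$ to $V$ cannot decrease $\Lambda(V)$.

It follows that $i_t\ge0$ and $\Lambda(V_t)\ge\Lambda(V_{t-1}+S)$. Inequality (3) now follows from $\log(1+\operatorname{tr}A)\le\log\det(I+A)\le\operatorname{tr}A$ for $A\succeq0$.

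Fischer's inequality gives
$$\sum_{t\le n}i_t\le\Lambda(V_n)\le\log\det V_n^1\le2\Gamma_{nH}(B).$$

It remains to treat the second entry in the definition of $\gamma$. Let $\bar P_t$ and $\bar Q_t$ be the laws of $\tilde y_t$ and $x_t$ stopped at $\tau_{t-1}$, conditioned only on $\mathcal F_{t-1}$. These laws are mutually absolutely continuous. Let $A_t$ be the set of trajectories on which $d\bar Q_t/d\bar P_t>6$. By Lemma 4.3,
$$\mathbb P(x_t\in A_t)\le3\,\mathbb P(\tilde y_t\in A_t)+2n^{-2}\le\tfrac12\mathbb P(x_t\in A_t)+2n^{-2},$$
so $\mathbb P(x_t\in A_t)\le4n^{-2}$. Therefore the operator
$$\widehat V=I+\sum_{t\le n}\mathbb I\{x_t\notin A_t\}\,X_{t-1}(x_t)^1$$
equals $V_n^1$ except with probability $4/n$. By the definition of $A_t$ and (2), $\mathbb E\widehat V\preceq I+6n\Sigma_B$. Since $\sum_{t\le n}i_t\le n$ always holds, concavity of the log-determinant gives
$$\sum_{t\le n}\mathbb E\,i_t\le\mathbb E\log\det\widehat V+4\le\log\det(I+6n\Sigma_B)+4\le6\log\det(I+n\Sigma_B)+4 .$$
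The two bounds together prove the lemma. ∎

## D. The Variance Along the Optimal Trajectory

### D.1 Proof of Lemma 4.5

Consider a trajectory $z$ that is uncovered at time $t-1$. Say that it has *type 0* in episode $t$ if $L^0_{t-1}(X_{t-1}(z))>\eta/4$, and *type 1* otherwise. Both properties depend only on the stopped trajectory. Let $b_t^0$ and $b_t^1$ be the probabilities that $y$ has each type, so that $w_{t-1}=b_t^0+b_t^1$.

*Type 1.* If $x_t$ has type 1, then (3) gives $i_t\ge\log(1+\eta)-\eta/4\ge\eta/4$. By (2) and Lemma 4.3,
$$b_t^1\le12\,\mathbb E\,i_t/\eta+2n^{-2}. \tag{8}$$

*Type 0.* This type does not occur if $D=0$, and (9) below is then trivial. Otherwise, use Lemma 4.1 with $\alpha=\eta/4$. Fix $m$ with $2m\le n$. For $t\ge m$, put
$$U_t=\mathbb E\Big[\mathbb I\{y\text{ is uncovered at time }m\}\sum_{h=1}^H\Psi\big(S_h(y)^0,V_t^0\big)\Big].$$
Then $U_t\ge0$ and $U_m\le HDw_m$. For $t>m$, let
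$$u(y,z)=\mathbb I\{y\text{ and }z\text{ have type 0 in episode }t\}\;K_{V_{t-1}^0}\big(X_{t-1}(y)^0,X_{t-1}(z)^0\big).$$

By part 2 of Lemma 4.1, no term in the sum defining $U_t$ increases with $t$. If $y$ has type 0, it was uncovered at time $m$, and the term $h=\tau_{t-1}(y)$ decreases by at least $u(y,x_t)$. Thus $U_{t-1}-U_t\ge\mathbb E\,u(y,x_t)$.

Now apply part 3 to the conditional law of $X_{t-1}(y)^0$ given $\mathcal F_{t-1}$, restricted to the event that $y$ has type 0. On that event $p_{V^0_{t-1}}(X_{t-1}(y)^0)\ge1/2$. Using (2), Jensen's inequality and Lemma 4.3,
$$\frac{\eta\,(b_t^0)^2}{384D}\le\mathbb E\,u(y,\tilde y_t)\le3(U_{t-1}-U_t)+2n^{-2}.$$
Summing over $t$ gives
$$\sum_{m<t\le2m}(b_t^0)^2\le\frac{CHD^2}\eta\Big(w_m+\frac1m\Big). \tag{9}$$

*Combining the types.* Let $M=(HD^2+\gamma+1)/\eta$. The sequence $w_t$ is nonincreasing. By (8), (9), Lemma 4.4 and Cauchy–Schwarz,
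$$w_{2m}\le\frac1m\sum_{m<t\le2m}(b_t^0+b_t^1)\le\sqrt{\frac{CM}m\Big(w_m+\frac1m\Big)}+\frac{CM}m\le\frac{w_m}4+\frac{CM}m .$$
Lemma B.1 finishes the proof. ∎

### D.2 Proof of Lemma 4.6

Since $n\ge1/\eta\ge128$, we have $m\ge n/4$. Write $Y(z)=X_m^-(z)$. For $t\ge m$, define
$$v_t=\mathbb E\,L_t(Y(y)),\qquad v_t^0=\mathbb E\,L_t^0(Y(y)).$$
Both sequences are nonincreasing, and $L_t^0(Y(z))\le L_t(Y(z))\le\eta$ for all $z$. For $t>m$ we have $\tau_m\le\tau_{t-1}$. So $Y(z)$ is determined by $z$ stopped at $\tau_{t-1}$, and it is a sum of some of the terms of $X_{t-1}(z)$.

*The finite-rank part.* We claim that $v_{2m}^0\le CD/n$. This is trivial if $D=0$. Otherwise, for $t>m$ let $W=V_{t-1}^0$ and
$$u(y,z)=\operatorname{tr}\big(W^{-1}Y(y)^0\,W^{-1}Y(z)^0\big)\in[0,1].$$
Since $V_t^0\succeq W+Y(x_t)^0$, inequality (5) gives $v^0_{t-1}-v^0_t\ge\frac12\mathbb E\,u(y,x_t)$.

Let $A=W^{-1/2}\,\mathbb E[Y(y)^0\mid\mathcal F_{t-1}]\,W^{-1/2}$. By (2),
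$$\mathbb E[u(y,\tilde y_t)\mid\mathcal F_{t-1}]=\operatorname{tr}(A^2)\ge(\operatorname{tr}A)^2/D .$$
Jensen's inequality and Lemma 4.3 now give
$$(v_{t-1}^0)^2/D\le6(v_{t-1}^0-v_t^0)+2n^{-2}.$$
If $v_{2m}^0\le2\sqrt D/n$, the claim holds. If not, then $v_{t-1}^0-v_t^0\ge(v_{t-1}^0)^2/(12D)$ for all $m<t\le2m$. In that case $1/v_t^0$ increases by at least $1/(12D)$ at each step, so $v_{2m}^0\le12D/m$.

*The full kernel.* Apply Lemma 4.3 to
$$u(y,z)=\max\big\{0,\ \tfrac12L_{t-1}(Y(z))-L_{t-1}^0(Y(z))\big\}.$$
Since $\log(1+x)\ge x/2$ on $[0,1]$, (3) gives $u(y,x_t)\le i_t$. Together with (2), this yields
$$v_{t-1}\le2v_{t-1}^0+6\,\mathbb E\,i_t+4n^{-2}.$$
Average over $2m<t\le3m$ and use Lemma 4.4. We obtain $v_{n-1}\le v_{3m}\le C(D+\gamma+1)/n$. ∎

## E. Proof of Theorem 4.7

We may assume that $\beta$ and $\gamma$ are finite. We have $\Delta_n\le H$ and $1/\eta\le C\beta\log^2(2n)$, so the bound is trivial if $n=1$ or $n<1/\eta$.

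Otherwise, let $m=\lfloor(n-1)/3\rfloor$ and $G(z)=\sum_{h\le\tau_m(z)}r_h(z_h)\in[0,H]$. Since rewards lie in $[0,1]$,
$$G(z)\le\sum_{h=1}^Hr_h(z_h)\le G(z)+H\,\mathbb I\{z\text{ is uncovered at time }m\}+\sum_{h>e(z)}r_h(z_h).$$
Apply the upper bound to $y$ and the lower bound to $x_n$. By (2),
$$\Delta_n\le\delta(B)+Hw_m+\mathbb E\big[G(\tilde y_n)-G(x_n)\big].$$

Let $P$ and $Q$ be the laws of $\tilde y_n$ and $x_n$ stopped at $\tau_m$, given $\mathcal F_{n-1}$, $f^\star$ and $f^{(n)}$. The chain rule for relative entropy and (7) give
$$\mathrm{KL}(P\|Q)\le\chi_n^2\;\mathbb E_P\big[L_{n-1}(X_m^-)+1/n\big].$$
By Pinsker's inequality, Cauchy–Schwarz, (6) and (2),
$$\mathbb E\big[G(\tilde y_n)-G(x_n)\big]\le H\,\mathbb E\sqrt{\mathrm{KL}(P\|Q)}\le H\sqrt{\beta\big(\mathbb E\,L_{n-1}(X_m^-(y))+1/n\big)} .$$
Lemmas 4.5 and 4.6 give the bound on $\Delta_n$. Summing over $n\le N$ gives the bound on $\mathcal R_T$. ∎

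## F. Proofs of the Specializations

### F.1 Proof of Lemma 4.8

A centered GP with $d_s$ i.i.d. coordinates and a kernel $c'$ of rank at most $D$ can be written as $\xi'(x)=G\psi(x)$. Here $G$ is a $d_s\times D$ standard Gaussian matrix and $\|\psi(x)\|^2=c'(x,x)$. So $\|\xi'(x)\|^2\le\|G\|_{\rm op}^2\,c'(x,x)$ for all $x$. The standard bound $\mathbb E\|G\|_{\rm op}\le\sqrt D+\sqrt{d_s}$ and $\operatorname{Var}\|G\|_{\rm op}\le1$ give $\mathbb E\|G\|_{\rm op}^2\le3(D+d_s)$. This proves the first claim.

For the second, condition on $\Theta$ as well as on the data. The law of total covariance gives $c_Z=c'+k_Z$, where $k_Z$ is the posterior kernel of $k$ alone. The kernel $c'$ has rank at most $D$, because the conditional mean is affine in $\Theta$. We can therefore write $\xi_Z=\xi'+\xi''$, with kernels $c'$ and $k_Z$. The first part was treated above.

Let $\varsigma^2=\sigma^2/(nH)$. Consider the Gaussian process
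$$(x,v)\mapsto\frac{\langle v,\xi''(x)\rangle}{\sqrt{k_Z(x,x)+\varsigma^2}},\qquad x\in B,\ \|v\|=1,$$
whose variances are at most one. Conditioning reduces the variance of increments, so $k_Z$ satisfies (4). The map $w\mapsto w/\sqrt{\|w\|^2+\varsigma^2}$ is $1/\varsigma$-Lipschitz on any Hilbert space. Hence the $L^2$ distance between the indices $(x,v)$ and $(x',v')$ is at most
$$\|v-v'\|+\sqrt{L_k}\,\|x-x'\|^{\omega/2}/\varsigma .$$
Volumetric covering bounds give, for $0<u\le2$,
$$\log\mathsf N(u)\le\frac{Cd}\omega\big(\log(2+L_kR^\omega/\varsigma^2)+\log(4/u)\big).$$
By Dudley's bound and the variance bound, the supremum has second moment at most $\frac{Cd}\omega\log(2+L_kR^\omega/\varsigma^2)$, uniformly in $Z$. The claim follows from $\|\xi_Z\|^2\le2\|\xi'\|^2+2\|\xi''\|^2$. ∎

### F.2 Proof of Corollary 4.10

A linear system with bounded forcing cannot travel exponentially far and then return.

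**Lemma F.1.** Let $s_{h+1}=As_h+u_h$ for $h<m\le H$. If $\|s_1\|$, $\|s_m\|$ and all $\|u_h\|$ are at most $b$, then
$$\max_{h\le m}\|s_h\|\le b\,\big(2H(1+\|A\|_{\rm op})\big)^{d_s}.$$

*Proof.* After a unitary change of basis over $\mathbb C$, we may assume that $A$ is upper triangular. Let $M_i=\sum_{j\ge i}\max_{h\le m}|s_{h,j}|$ and $M_{d_s+1}=0$. Coordinate $i$ obeys a scalar recursion with coefficient $A_{ii}$ and forcing at most $b+\|A\|_{\rm op}M_{i+1}$.

Solve this recursion forward from step $1$ if $|A_{ii}|\le1$, and backward from step $m$ otherwise. In both cases $|s_{h,i}|\le H(b+\|A\|_{\rm op}M_{i+1})$. Hence $M_i+b\le2H(1+\|A\|_{\rm op})(M_{i+1}+b)$, and the lemma follows by iteration. ∎

Let $C'$ denote constants independent of $H$ and $T$. By Dudley's bound, the expected supremum of $\|g\|$ over the intersection of $\mathcal X$ with any unit cube is at most $C'$. Apply Borell–TIS to the cube at each $j\in\mathbb Z^d$, with failure probability proportional to $T^{-1}(1+\|j\|)^{-d-1}$. A union bound shows that, with probability at least $1-1/(2T)$,
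$$\|g(s,a)\|\le C'\sqrt{\log(2T(1+\|s\|))}\quad\text{for all }(s,a)\in\mathcal X .$$
With the same probability, $\|\Theta\|_{\rm op}$, the initial state of $y$ and all noise vectors of $y$ are bounded by $C'\sqrt{\log2T}$. Work on both events.

The states of $y$ satisfy $s_{h+1}=As_h+u_h$. Here $A$ is the matrix multiplying $s$ in $\mu+\Theta\phi$, and $u_h$ collects the other terms. Suppose that $r_m(y_m)>0$, so that $\|s_m\|\le R_0$, and let $\bar s=\max_{h\le m}\|s_h\|$. Lemma F.1 gives
$$\bar s\le C'H^{d_s}\log^{d_s/2}(2T)\sqrt{\log(2T(1+\bar s))}.$$
Since $H\le T$, this first bounds $\bar s$ by a polynomial in $T$. Substituting back gives $\bar s\le R:=C'H^{d_s}\log^{(d_s+1)/2}(2T)$.

Thus $y$ earns no reward after leaving $B$, and $\delta(B)\le H/T=1/N$. Lemma 4.8 gives $\beta_N=O(\log2T)$, and Theorem 4.7 gives the first claim.

For a Matérn kernel with $\nu>1/2$, the maximum information gain on a unit cube is $\widetilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021; Iwazaki, 2025). The set $B$ is covered by $O(R^{d_s})$ unit cubes. Fischer's inequality and stationarity give $\Gamma_T(B)=\widetilde O(H^{d_s^2}T^{d/(2\nu+d)})$, which proves the second claim.

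If $\mu=0$ and $D=0$, then $s_{h+1}=g(y_h)+\varepsilon_{h+1}$. On the same events, $\bar s=\max_{h\le H}\|s_h\|$ satisfies $\bar s\le C'\sqrt{\log(2T(1+\bar s))}$, whatever the rewards are. This proves the last claim. ∎

## G. Proofs of the Lower Bounds

Throughout, $\Phi$ is the standard normal distribution function.

### G.1 Proof of Proposition 5.1

**(a)** Let $s_1=0$, $\mathcal A_1=\{-1,1\}^D$, and $\mathcal A_h=\{0\}$ for $h\ge2$. With $\theta\sim\mathcal N(0,I_D)$ and $\operatorname{sign}(0)=0$, take
$$f^\star(s,a)=M\operatorname{sign}(s)+\langle\theta,a\rangle/\sqrt N,\qquad r_h(s,a)=\mathbb I\{s>0\}.$$
From step 2 on, the sign of the state flips with probability $\Phi(-M)$. The value of a first action $a$ is therefore a constant plus $\bar H\,\Phi(\langle\theta,a\rangle/\sqrt N)$, where $\bar H=\sum_{i=0}^{H-2}(1-2\Phi(-M))^i$. Choose $M$ so that $\bar H\ge(H-1)/2$.

Before any episode $n\le N$, the posterior precision of $\theta$ has trace at most $2D$, so the posterior covariance has trace at least $D/2$. The posterior mean $\hat\theta$ thus satisfies $\mathbb E\|\hat\theta\|^2\le D/2$. For the chosen action $a$,
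$$\mathbb E\langle\theta,a\rangle=\mathbb E\langle\hat\theta,a\rangle\le D/\sqrt2 .$$
The optimal action achieves $\mathbb E\|\theta\|_1=D\sqrt{2/\pi}$, which is larger by at least $0.09D$.

We have $|\sqrt{2\pi}(\Phi(z)-\frac12)-z|\le|z|^3/6$ and $\mathbb E\|\theta\|_1^3\le1.6D^3$. With $x=D/\sqrt N\le1/4$, it follows that
$$\Delta_n\ge\frac{\bar H}{\sqrt{2\pi}}\big(0.09x-0.54x^3\big)\ge0.02\,\bar Hx .$$
Summing over $n\le N$ proves (a).

**(b)** Let $s_1=0$ and $\mathcal A_h=\{M^h\}\times\mathbb R$, with $M\ge1$. Call a state *alive* if $|s|\le W$, and give reward one exactly at alive states. For an action $(a',a'')$, let $f^\star=\theta a'+a''$ at alive states and $f^\star=2W$ elsewhere. The policy $a''=-\theta a'$ is optimal, and its value is at least $H-\frac12$ for large $W$.

Call a transition from an alive state at step $h$ a *record* if all earlier transitions from alive states occurred at steps below $h$. Just before a record, the posterior variance of $\theta$ is at least $1/(1+TM^{2h-2})$. The next state is then Gaussian with predictive variance at least $M^2/(1+T)$, so it is alive with probability at most $W\sqrt{1+T}/M$.

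Choose $W$ large, and then $M$ large. With probability at least $1-1/(2H)$, every noise variable has magnitude below $W$ and no record leads to an alive state. On this event, the alive states of each episode form an initial segment.

By induction, this segment has length at most $n$ in episode $n$, because a transition from an alive state at step $n$ would be a record. Hence $\Delta_n\ge H-n-1$. Summing over $n\le\min\{N,H-2\}$ gives $\mathcal R_T\ge\frac12(H-1)\min\{N,H-2\}$. ∎

### G.2 Proof of Proposition 5.2

Enumerate the rationals as $q_1,q_2,\dots$, and put $M_j=10\cdot2^j$. The actions $a=(a',a'')$ are $0$ and the points $(M_j,-M_jq_j)$. Let
$$s_1=0,\qquad f^\star(s,a)=\theta a'+a'',\qquad r_1=\tfrac14\mathbb I\{a\ne0\},\qquad r_2=\mathbb I\{|s|\le1\}.$$
Action $0$ has value $p=\mathbb P(|\varepsilon|\le1)>0.68$. Action $j$ has value $\frac14+\mathbb P(|M_j(\theta-q_j)+\varepsilon|\le1\mid\theta)$. By the Borel–Cantelli lemma, these values tend to $\frac14$ for almost every $\theta$, so an optimal action exists.

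A set with nonempty interior contains a rational number. The optimistic value is therefore $p+\frac14$, and an optimistic algorithm never starts an episode with action $0$. However,
$$\mathbb P\big(M_j|\theta-q_j|<3\text{ for some }j\big)\le\sum_{j\ge1}\frac6{M_j\sqrt{2\pi}}<0.24 .$$
Outside this event, every nonzero action has value at most $\frac14+\Phi(-2)<0.28$. Hence $\Delta_n\ge0.76\cdot0.4>0.3$ for every $n$. The claim about GP-PSRL follows from Corollary 4.9. ∎

### G.3 Proof of Proposition 5.3

Take $r_h(s,a)=1-a$ for $h\le H-2$, $r_{H-1}=0$, and $r_H(s,a)=(1+\cos s)/2$. Playing $a=1$ before step $H-1$ loses a full unit of reward, which the last step cannot outweigh. To bound $\Delta_n$ from below, we may therefore assume that the agent plays $0$ before step $H-1$ of episode $n$. Earlier episodes are unrestricted.

Condition on $\mathcal F_{n-1}$ and on $\theta$, and suppose that $|\theta|\ge2$, which has constant probability. The states of episode $n$ up to $s=s_{H-1}$ are independent of $g_0$. The state $s$ is centered Gaussian with variance at least $4^{H-2}$, so its density is at most $2^{1-H}$.

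Let $v(\cdot)\le1$ be the posterior variance of $g_0$. Let $e_1,\dots,e_m$, with $m\le nH$, be an RKHS-orthonormal basis for the span of the kernel sections at the observed states. Noisy observations are less informative than exact ones, so $1-v(s)\le\sum_ie_i(s)^2$. The Fourier transform of $k_0$ is at most $\|k_0\|_{L^1}$, which gives $\int e_i^2\le\|k_0\|_{L^1}$. By Markov's inequality,
$$\mathbb P\big(v(s)<\tfrac12\,\big|\,\mathcal F_{n-1},\theta\big)\le4nH\,2^{-H}\|k_0\|_{L^1}. \tag{10}$$

Modulo $2\pi$, a Gaussian variable with variance at least $\frac12$ has density bounded below by a numerical constant. So $|\cos\theta s|\le\frac12$ with constant probability. If $c_0$ is small enough, (10) shows that, with constant probability, both $|\cos\theta s|\le\frac12$ and $v(s)\ge\frac12$.

At step $H-1$, the advantage of action $1$ over action $0$ is
$$\tfrac12e^{-1/2}\big(\cos(\theta s+g_0(s))-\cos\theta s\big).$$
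On the event above, the same density bound shows that the expression in parentheses exceeds $\frac14$ with constant posterior probability. It is also below $-\frac14$ with constant posterior probability. Either action therefore loses a constant in expectation relative to the optimal policy. Regret is nonnegative in all other cases, so $\Delta_n\ge c_0$. ∎
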